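# Mostly manipulable

Claude

*Autonomous unpublished manuscript*

**Abstract** Stewart (2011) and Feinberg and Lambert (2015) construct non-manipulable prequential tests that pass an informed forecaster with probability one on most distributions of a binary process, that is, outside a category I set in the weak\* topology. We show that every Borel prequential test that passes her in this sense also passes a single uninformed strategy, with probability one, on most distributions and most realizations. This follows from a minimax theorem that holds up to category I sets for all Borel tests with finitely many messages per period. We derive two characterizations. When conditional probabilities lie in a closed set with at least two points, a Borel prequential test can tell the forecasters apart on most admissible distributions if and only if that set is not an interval. With countable message sets and unrestricted distributions, a Borel test can do so if and only if infinitely many of the message sets are infinite.

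**Keywords** Testing forecasters · Prequential test · Baire category · Minimax theorem

## 1 Introduction

We study whether a tester who watches a forecaster at work can tell, for most distributions that might generate the data, if she knows the distribution. Think of a weather forecaster who announces every evening the chance of rain for the next day. The tester sees the announcements and the weather. Tests that use only this record are called prequential (Dawid 1984). The best known is the calibration test, which compares an announcement such as "30 %" with the frequency of rain on the days for which it was made. A forecaster who knows the distribution passes it. So does, on every realization, a forecaster who knows nothing and randomizes suitably (Foster and Vohra 1998). The test is manipulable.

Sandroni (2003), Vovk and Shafer (2005) and Olszewski and Sandroni (2008) found the same defect in large classes of tests. Shmaya (2008) proved that every Borel prequential test has it if it passes the informed forecaster on all distributions. The tester does much better when he is given more than the record. If the whole distribution is announced at the outset, the test of Olszewski and Sandroni (2009a), which builds on Dekel and Feinberg (2006), passes every informed forecaster and fails every uninformed strategy on most realizations. Here "most" means all but a category I set. Feinberg and Stewart (2008) fail an uninformed forecaster on most distributions when a second, informed, forecaster is present.

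Another line of work keeps a single forecaster and gives up on some distributions. Olszewski and Sandroni (2009b) and Babaioff et al. (2010) exclude a range of conditional probabilities. Al-Najjar et al. (2010) assume that the process is learnable, and Sandroni and Shmaya (2014) that it is exchangeable. Pomatto (2021) characterizes the classes that can be tested in finite time when the distribution is announced in advance. Stewart (2011), using likelihood, and Feinberg and Lambert (2015), using calibration, showed that very little has to be given up. Their tests are prequential and non-manipulable, and they pass the informed forecaster on most distributions. Non-manipulability, however, only asks that each uninformed strategy fail somewhere. These results leave open whether a prequential test can be right about *both* forecasters on most distributions.

We show that no Borel prequential test can. Suppose such a test passes the informed forecaster with probability one on a set of distributions that is not category I. Then one uninformed strategy passes it with probability one on most distributions and on most realizations. So, by the standard under which the tests of Stewart and of Feinberg and Lambert rarely reject an informed forecaster, they also rarely reject a strategic uninformed one. No other Borel prequential test avoids this.

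The result rests on a minimax theorem. Let the forecaster send one of finitely many messages in each period, and let her receive a bounded Borel payoff that depends on all messages and outcomes. Any payoff level that an informed, and possibly strategic, forecaster reaches on most distributions is reached, up to any $\epsilon$, by one uninformed strategy on most distributions. With "all" in place of "most" this statement is false. Shmaya's proof uses the determinacy of Blackwell games (Martin 1998), in which Nature sees past messages and may choose any distribution. Here Nature sees no messages and may not rely on a category I set of distributions, and we construct the strategy directly.

For an example, take the test of Feinberg and Lambert with an i.i.d. reference probability of 30 %. The forecaster must come close to 30 % infinitely often and be calibrated on those days. Divide time into blocks, the $k$th of length $8^k$. In each block she secretly draws one day uniformly. She announces 30 % on that day, unless the running sum of the errors $\omega_t-0.3$ in the block has already left $[-4^k,4^k]$. On all other days she announces 90 %. On every realization, the expected error that block $k$ adds to her record is at most $(4^k+1)/8^k$ in absolute value, which is summable. Most realizations contain infinitely many blocks in which the running sum stays in range. On these realizations she announces 30 % infinitely often, and she passes by the law of large numbers. The general proof uses the same device of randomly timing a risky step, which is reminiscent of the solution of the Big Match (Blackwell and Ferguson 1968).

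We proceed in the following order. Proposition 1 is the minimax theorem, and Proposition 2 sharpens it to probability one. Proposition 3 transfers both to prequential tests with real-valued forecasts. All three also hold when conditional probabilities are known to lie in an interval. Proposition 4 determines exactly which closed sets of conditional probabilities, and which countable message sets, let the tester succeed on most distributions.

## 2 Definitions

The set of realizations is $\Omega=\{0,1\}^\infty$ with the product topology, and $\Delta(\Omega)$ is the set of Borel distributions on it with the weak\* topology. Let $\mathcal H_t=\{0,1\}^t$ and $\mathcal H=\bigcup_{t\ge0}\mathcal H_t$. We write $\omega^t$ for the first $t$ outcomes, $|h|$ for the length of a history, and $hg$ for concatenation.

For $\mu\in\Delta(\Omega)$, let $\mu(h)$ be the probability of $h$ and $\mu^k$ the marginal on $\mathcal H_k$. If $\mu(h)>0$, then $\mu(1|h)$ is the conditional probability that the next outcome is 1, and $\mu_h\in\Delta(\Omega)$ is the conditional distribution of the outcomes that follow $h$. Put $\mu(1|h)=0$ otherwise.

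A set is *category I* if it is covered by countably many closed sets with empty interior. A property holds for *most* points of a space if it fails only on a category I subset of that space. For a bounded function $\phi$, let $\inf^*\phi$ be the largest $c$ such that $\phi\ge c$ at most points. A largest one exists because countable unions of category I sets are category I. If $G$ contains most realizations, then $\mu(G)=1$ for most $\mu\in\Delta(\Omega)$ (Dekel and Feinberg 2006).

For a closed set $K\subseteq[0,1]$, let $\mathcal D_K$ be the compact set of distributions with $\mu(1|h)\in K$ whenever $\mu(h)>0$. The leading case is $\mathcal D_{[0,1]}=\Delta(\Omega)$. When $K=[\alpha,\beta]$ with $\alpha<\beta$, we work with the convex set
$$\mathcal D=\{\mu\mid \alpha\mu(h)<\mu(h1)<\beta\mu(h)\text{ for all }h\}.$$
It is a dense $G_\delta$ in $\mathcal D_K$, so "most" has the same meaning in both sets. Conditional probabilities identify $\mathcal D$ homeomorphically with $(\alpha,\beta)^{\mathcal H}$.

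A *box* of depth $k\ge1$ is a set $\mathcal B=\{\mu\in\mathcal D\mid \mu(1|h)\in I_h\text{ for }|h|<k\}$, where the $I_h$ are nonempty open subintervals of $(\alpha,\beta)$. Countably many boxes form a base of $\mathcal D$, and $\mathcal D$ is itself a box of every depth. The set $M_k(\mathcal B)=\{\mu^k\mid\mu\in\mathcal B\}$ is convex, and is open among the vectors with sum one. The map
$$\mu\mapsto\big(\mu^k,(\mu_g)_{g\in\mathcal H_k}\big)\tag{1}$$
is a homeomorphism from $\mathcal B$ onto $M_k(\mathcal B)\times\mathcal D^{\mathcal H_k}$.

A *Borel prequential test* is a Borel map $T:\Delta(\Omega)\times\Omega\to\{\text{PASS},\text{FAIL}\}$ such that $T(\lambda,\omega)$ depends on $\lambda$ only through the forecasts $\lambda(1|\omega^t)$, $t\ge0$, and equals FAIL if some $\lambda(\omega^t)=0$. Let $U(\lambda,\omega)$ be the indicator of PASS. An uninformed forecaster chooses a mixed strategy $\eta\in\Delta(\Delta(\Omega))$.[^1] We extend $U$ by integration, so she passes with probability $U(\eta,\omega)$ at $\omega$ and $U(\eta,\mu)$ under $\mu$. The informed forecaster reports $\mu$ and passes with probability $v(\mu)=\int U(\mu,\omega)\,d\mu(\omega)$. The test is *manipulable* if for every $\epsilon>0$ some $\eta$ has $U(\eta,\omega)\ge1-\epsilon$ for all $\omega$.

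A *message test* consists of nonempty countable sets $A_1,A_2,\dots$ and a Borel function $f:A\times\Omega\to[0,1]$, where $A=\prod_tA_t$. In period $t$ the forecaster sends a message in $A_t$ and then sees $\omega_t$. The value of $f$ is her payoff, or her probability of passing. It is a *finite-message test* if every $A_t$ is finite.

A pure strategy $\sigma\in\prod_hA_{|h|+1}$ produces the messages $\sigma(\omega)=(\sigma(\omega^{t-1}))_{t\ge1}$. We put $U(\sigma,\omega)=f(\sigma(\omega),\omega)$ and extend $U$ to mixed strategies and distributions as before. Here the informed forecaster may use any strategy, so $v(\mu)=\sup_\sigma U(\sigma,\mu)$. She *passes with probability one* if $U(\sigma,\mu)=1$ for some $\sigma$.

A test of either kind *separates on* $\mathcal D_K$ if the informed forecaster passes with probability one for most $\mu\in\mathcal D_K$, while every mixed strategy $\eta$ has $U(\eta,\mu)=0$ for most $\mu\in\mathcal D_K$.

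We use the following facts about Polish spaces (Kechris 1995, Sects. 8, 13 and 21).

- Every nonempty Borel set is a continuous image of $\mathbb N^\infty$.
- Analytic sets are universally measurable. They also have the Baire property, meaning that they differ from an open set by a category I set.
- (Kuratowski–Ulam.) A set with the Baire property in a product of two spaces is category I if and only if most of its sections are. In particular, a finite product of sets that are not category I is not category I.
- (Zero-one law.) If a set with the Baire property in a countable product is invariant under changes of finitely many coordinates, then it or its complement is category I.

A function $\phi$ is *upper semianalytic* if every set $\{\phi>c\}$ is analytic. Bounded functions of this kind remain so under composition with a Borel map, integration against a Borel kernel, and taking the supremum over one variable (Bertsekas and Shreve 1978, Lemma 7.30 and Propositions 7.47–7.48). In particular, $v$ is upper semianalytic.

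## 3 Results

Until Proposition 4, fix an interval $K=[\alpha,\beta]$ with $\alpha<\beta$. We begin with the minimax theorem, stated in a local form.

**Proposition 1** *Consider a finite-message test $f$ and a box $\mathcal B$ such that $v(\mu)\ge c$ for most $\mu\in\mathcal B$. For every $\epsilon>0$ there are a mixed strategy $\eta$, an upper semicontinuous function $\hat f:A\times\Omega\to[0,1]$ and a Borel set $G\subseteq\Omega$ such that*

*(a) $\hat f\le f$ on $A\times G$;*

*(b) $\mu(G)=1$ for most $\mu\in\mathcal D$;*

*(c) the expectation of $\hat f$ under $(\eta,\mu)$ is at least $c-\epsilon$ for every $\mu\in\mathcal B$.*

*Hence $U(\eta,\mu)\ge c-\epsilon$ for most $\mu\in\mathcal B$. In particular, every finite-message test satisfies*
$$\operatorname*{inf^{\ast}}_{\mu\in\mathcal D_K}\ \sup_\eta U(\eta,\mu)=\sup_\eta\ \operatorname*{inf^{\ast}}_{\mu\in\mathcal D_K}U(\eta,\mu).\tag{2}$$

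*Proof* The last two assertions follow from (a)–(c) and the equality $\sup_\eta U(\eta,\mu)=v(\mu)$.

To obtain (a)–(c) we replace $f$ by smaller functions, one step at a time, as in the proof of Choquet's capacitability theorem (Kechris 1995, Sect. 30). Vovk (2009) applied that theorem to prequential events. It does not apply here, because $\inf^*v$ is not continuous along increasing sequences of tests. Lemma 3 below replaces the missing continuity.

A *state* is a pair $(h,p)$, where $h\in\mathcal H_n$ and $p$ is a distribution on $A_1\times\dots\times A_n$. A *plan* from $(h,p)$ is a family $\pi=(\pi_g)_{g\in\mathcal H}$, where $\pi_g$ is a distribution on $A_1\times\dots\times A_{n+|g|}$, such that $\pi_\emptyset=p$ and $\pi_{g0}=\pi_{g1}$ has marginal $\pi_g$. Thus $\pi_g$ is the distribution of the messages sent along $hg$. This is the sequence form of a strategy (von Stengel 1996).

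Plans from a state form a compact convex set. The part of a plan after $g$ can be replaced by any plan from $(hg,\pi_g)$. Every plan from the initial state is implemented by a mixed strategy, which draws each message from its conditional distribution given the earlier ones.

For an upper semianalytic $e:A\times\Omega\to[0,1]$ and $h\in\mathcal H_n$, let $V_e(h,\mu)$ be the vector whose coordinate $a\in A_1\times\dots\times A_n$ is
$$\sup_\sigma\int e\big(a\,\sigma(\omega),h\omega\big)\,d\mu(\omega).$$
Here $\sigma$ ranges over pure strategies for the periods after $n$. Each coordinate is convex and upper semianalytic in $\mu$. Define
$$W_e(h,p)=\operatorname*{inf^{\ast}}_{\mu\in\mathcal D}\ p\cdot V_e(h,\mu).$$
This number lies in $[0,1]$, is concave in $p$, and is nondecreasing in $e$. For a plan $\pi$ from $(h,p)$, write $W_e^\pi(g)=W_e(hg,\pi_g)$.

The first lemma says that discarding a category I set of distributions leaves enough convexity for a minimax argument.

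**Lemma 1** *Let $V:\mathcal D\to[0,1]^d$ have convex coordinates. Let $R$ be the set of points that have no neighborhood whose preimage under $V$ is category I. Then $R$ is compact, $V(\mu)\in R$ for most $\mu$, and every point of the convex hull $\operatorname{co}R$ is coordinatewise at least as large as some point of $R$.*

*Proof (Lemma 1)* The complement of $R$ is a countable union of open sets with category I preimages. This gives the first two claims.

Fix positive weights $\gamma_1,\dots,\gamma_J$ with sum one. We show that if $O\subseteq\mathcal D$ is open and dense, then so is its preimage under the map $(\mu_1,\dots,\mu_J)\mapsto\sum_j\gamma_j\mu_j$ on $\mathcal D^J$. Openness follows from continuity.

For density, fix $\mu_1,\dots,\mu_J$ and $k$, and let $\mu=\sum_j\gamma_j\mu_j$. Choose $\lambda\in O$ so close to $\mu$ that each vector $m_j=\mu_j^k+\lambda^k-\mu^k$ lies in $M_k(\mathcal D)$ and is as close to $\mu_j^k$ as we wish. Let $\mu_j'$ have marginal $m_j$ and continuations $(\lambda_g)_{g\in\mathcal H_k}$. Then $\sum_j\gamma_j\mu_j'=\lambda\in O$. Since $k$ is arbitrary, the preimage is dense.

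It follows that $V(\sum_j\gamma_j\mu_j)\in R$ for most tuples. Now let $r_1,\dots,r_J\in R$ and $\delta>0$. The tuples with $\|V(\mu_j)-r_j\|_\infty<\delta$ for all $j$ form a set that is not category I, so one of them has $V(\sum_j\gamma_j\mu_j)\in R$. By convexity, this point of $R$ exceeds $\sum_j\gamma_jr_j$ by at most $\delta$ in each coordinate. Let $\delta\to0$ and use the compactness of $R$. □

**Lemma 2** *Let $\mathcal B'$ be a box of depth $k$, and suppose that $p\cdot V_e(h,\mu)\ge b$ for most $\mu\in\mathcal B'$. Then there is a plan $\pi$ from $(h,p)$ with $\mathbb E_\mu W_e^\pi(\omega^k)\ge b$ for every $\mu\in\mathcal B'$.*

*Proof (Lemma 2)* For $g\in\mathcal H_k$, let $R_g$ be the set that Lemma 1 associates with $V_e(hg,\cdot)$. For $m\in\Delta(\mathcal H_k)$ and vectors $r=(r_g)_{g\in\mathcal H_k}$, put
$$\Psi(m,r)=\max_\pi\sum_{g\in\mathcal H_k}m(g)\,\pi_g\cdot r_g,$$
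where the maximum is over plans from $(h,p)$. The function $\Psi$ is continuous, and nondecreasing in $r$. A choice of a pure continuation strategy for each past message sequence defines a plan. Conditioning on the next $k$ outcomes therefore gives
$$p\cdot V_e(h,\mu)\le\Psi\big(\mu^k,(V_e(hg,\mu_g))_g\big).\tag{3}$$

Let $m\in M_k(\mathcal B')$ and $r\in\prod_gR_g$. By (1) and the definition of $R_g$, the set of $\mu\in\mathcal B'$ for which the argument of $\Psi$ in (3) lies in a given neighborhood of $(m,r)$ is not category I. For one such $\mu$, the left side of (3) is at least $b$. Hence $\Psi(m,r)\ge b$.

By continuity and Lemma 1, this inequality extends to all $m$ in the closure $\bar M$ of $M_k(\mathcal B')$ and all $r\in\prod_g\operatorname{co}R_g$. The set
$$Q=\{(m(g)r_g)_g\mid m\in\bar M,\ r_g\in\operatorname{co}R_g\}$$
is compact. It is convex because $\bar M$ is convex and $sC+s'C=(s+s')C$ for a convex set $C$ and $s,s'\ge0$.

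The finite-dimensional minimax theorem now gives a plan $\pi$ with $\sum_g\pi_g\cdot q_g\ge b$ for all $q\in Q$. Let $r_g$ minimize $\pi_g\cdot r_g$ on $R_g$. Since $V_e(hg,\mu)\in R_g$ for most $\mu$, we have $W_e^\pi(g)\ge\pi_g\cdot r_g$. Taking $q_g=\mu(g)r_g$ proves the lemma. □

We draw two consequences. First, call a plan *$e$-safe* if $(W_e^\pi(\omega^n))_{n\ge0}$ is a submartingale under every $\mu\in\mathcal D$. There is an $e$-safe plan from every state. To build it, apply Lemma 2 period after period with $\mathcal B'=\mathcal D$, $k=1$, and $b$ equal to the current value of $W_e$.

Second, let upper semianalytic functions $e_i\ge0$ increase pointwise to $e$, and let $\delta>0$. From every state $(h,p)$ there are an index $i$, a horizon $k\ge1$, a plan $\pi$ and a distribution $\nu\in\mathcal D$ with
$$\mathbb E_\nu W_{e_i}^\pi(\omega^k)\ge W_e(h,p)-\delta.\tag{4}$$
Indeed, $V_{e_i}\uparrow V_e$ by monotone convergence, so most $\mu$ belong to one of the analytic sets $\{\mu\mid p\cdot V_{e_i}(h,\mu)>W_e(h,p)-\delta\}$. One of these sets is not category I, so it contains most of some box. Lemma 2 gives (4) for any $\nu$ in that box.

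Call such a plan a *gamble*. Inequality (4) remains true if $i$ is raised. It also remains true if $k$ is raised, provided the plan is continued $e_i$-safely.

A gamble moves the forecaster from $e$ to the harder test $e_i$, but it may do badly under distributions other than $\nu$. Random timing makes the cost small under all of them.

**Lemma 3** *Let $e_i\uparrow e$ be as above, let $(h,p)$ be a state, and let $\kappa\in(0,1)$. There is an index $i$ such that, for every large enough $k$, there are a plan $\pi$ from $(h,p)$, a set $S\subseteq\mathcal H_k$ and a distribution $\nu\in\mathcal D$ with $\nu^k(S)\ge1-\kappa$ and*
$$\sum_{g\in S}\mu(g)W_{e_i}^\pi(g)+\sum_{g\in\mathcal H_k\setminus S}\mu(g)W_e^\pi(g)\ge W_e(h,p)-\kappa\quad\text{for every }\mu\in\mathcal D.\tag{5}$$

*Proof (Lemma 3)* Put $\delta=\kappa/3$, take an integer $N\ge9/\kappa^3$, and fix an $e$-safe plan $\pi^0$ from $(h,p)$.

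We define times $0=k_0<k_1<\dots<k_N$. Given $k_{j-1}$, choose a gamble with tolerance $\delta$ from each of the finitely many states $(hg,\pi^0_g)$, $g\in\mathcal H_{k_{j-1}}$. Give these gambles a common horizon, and call it $k_j-k_{j-1}$. Once all the gambles are chosen, raise their indices to a common value $i$.

Let $\pi^j$ follow $\pi^0$ until time $k_{j-1}$, then the chosen gamble until time $k_j$, and then an $e_i$-safe plan. Let $\nu\in\mathcal D$ be a distribution that, for every $j$ and after every $g\in\mathcal H_{k_{j-1}}$, follows until time $k_j$ the distribution attached to the gamble at $g$.

The loss from the $j$th gamble is
$$L_j=W_e^{\pi^0}(\omega^{k_{j-1}})-W_{e_i}^{\pi^j}(\omega^{k_j}).$$
It is a function of $\omega^{k_j}$ alone, so the forecaster can compute it whether or not she takes that gamble. We have $|L_j|\le1$, and $\mathbb E_\nu[L_j\mid\omega^{k_{j-1}}]\le\delta$ by (4).

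Let $\tau$ be the first $j<N$ with $L_1+\dots+L_j>2\delta N$, and let $\tau=N$ if there is none. The event $\{\tau\ge j\}$ is determined by $\omega^{k_{j-1}}$, and on every realization
$$\sum_{j\le\tau}L_j\le2\delta N+1.\tag{6}$$

Fix $k\ge k_N$, and let $S\subseteq\mathcal H_k$ be the event $\{\tau=N\}$. Outside $S$, some partial sum of the martingale differences $L_j-\mathbb E_\nu[L_j\mid\omega^{k_{j-1}}]$ exceeds $\delta N$. Each difference has variance at most one. The Kolmogorov–Doob maximal inequality gives $1-\nu^k(S)\le1/(\delta^2N)\le\kappa$.

Let $\rho^j$ be the plan that follows $\pi^0$ until time $k_{j-1}$, and then follows $\pi^j$ if $\tau\ge j$ and $\pi^0$ otherwise. Our plan is $\pi=\frac1N\sum_j\rho^j$. Put
$$X_j=\begin{cases}W_{e_i}^{\rho^j}(\omega^k)&\text{if }\tau\ge j,\\[2pt] W_e^{\rho^j}(\omega^k)&\text{if }\tau<j.\end{cases}$$
For any $\mu\in\mathcal D$, the submartingale property of safe plans gives
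$$\mathbb E_\mu X_j\ge\mathbb E_\mu\big[W_e^{\pi^0}(\omega^{k_{j-1}})-\mathbb 1\{\tau\ge j\}L_j\big]\ge W_e(h,p)-\mathbb E_\mu\big[\mathbb 1\{\tau\ge j\}L_j\big].$$
Let $\bar X=\frac1N\sum_jX_j$. By (6),
$$\mathbb E_\mu\bar X\ge W_e(h,p)-2\delta-1/N\ge W_e(h,p)-\kappa.$$
On $S$, concavity gives $W_{e_i}^\pi(\omega^k)\ge\bar X$. Outside $S$, concavity and $e\ge e_i$ give $W_e^\pi(\omega^k)\ge\bar X$. This proves (5). □

We can now construct $\eta$, $G$ and $\hat f$. We may assume $\epsilon<1$. Let $\varphi$ be a continuous map from $\mathbb N^\infty$ onto the Borel set $\{(a,\omega,r)\mid0\le r\le f(a,\omega)\}$. For a finite sequence $u$ in $\mathbb N$, put
$$\mathcal N_u=\{y\in\mathbb N^\infty\mid y_l\le u_l\text{ for all }l\le|u|\},\qquad f_u(a,\omega)=\sup\{r\mid(a,\omega,r)\in\varphi(\mathcal N_u)\},$$
with $\sup\emptyset=0$. The functions $f_u$ are upper semianalytic, $f_\emptyset=f$, and $f_{ui}\uparrow f_u$ as $i\to\infty$.

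We build in stages a plan $\pi$ from the initial state, times $t_0<t_1<\cdots$, and a finite sequence $u(h)$ for every history $h$ whose length is one of the $t_s$.

At stage 0, let $t_0$ be the depth of $\mathcal B$. Until $t_0$ use the plan that Lemma 2 gives for $f$, $\mathcal B$ and $c$. Put $u(h)=\emptyset$ for $h\in\mathcal H_{t_0}$.

At stage $s\ge1$, apply Lemma 3 at each state $(h,\pi_h)$ with $h\in\mathcal H_{t_{s-1}}$, using the sequence $f_{u(h)i}\uparrow f_{u(h)}$ and $\kappa=\epsilon2^{-s}$. Take the same $k$ for all these states, put $t_s=t_{s-1}+k$, and follow the resulting plans until $t_s$. If the lemma gives $i$ and $S$ at $h$, put $u(hg)=u(h)i$ for $g\in S$, and $u(hg)=u(h)$ for the other $g\in\mathcal H_k$.

Let $\eta$ implement $\pi$, and let
$$G=\{\omega\mid |u(\omega^{t_s})|\to\infty\}.$$
Let $F_s(a,\omega)$ be the supremum of $f_{u(\omega^{t_s})}$ over all pairs that agree with $(a,\omega)$ in the first $t_s$ periods. Each $F_s$ depends on finitely many periods and so is continuous. The sequence is nonincreasing, so $\hat f=\lim_sF_s$ is upper semicontinuous.

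To prove (a), let $\omega\in G$ and suppose that $r=\hat f(a,\omega)>0$. By the definition of $F_s$, there are points $y(s)\in\mathcal N_{u(\omega^{t_s})}$ with $\varphi(y(s))\to(a,\omega,r)$. The sequences $u(\omega^{t_s})$ extend one another and their lengths tend to infinity. Hence each coordinate of $y(s)$ is bounded in $s$, and a subsequence converges to some $y\in\mathbb N^\infty$. Then $\varphi(y)=(a,\omega,r)$, so $r\le f(a,\omega)$.

To prove (b), write $G=\bigcap_jG_j$, where $G_j$ is the open set on which $|u(\omega^{t_s})|\ge j$ for some $s$. The sets $\{\mu\in\mathcal D\mid\mu(G_j)>1-1/l\}$, for $j,l\ge1$, are open. It suffices to show that they are dense. Given $\mu$ and $s$, let $\mu'$ agree with $\mu$ until $t_s$ and follow, in every later stage, the distribution $\nu$ supplied by Lemma 3. With $\mu'$-probability at least $1-\epsilon2^{-s}$, the sequence $u$ is extended in every later stage. So $\mu'(G)\ge1-\epsilon2^{-s}$. Since $\mu'\to\mu$ as $s\to\infty$, density follows.

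To prove (c), let $Y_s=W_{f_{u(h)}}(h,\pi_h)$, evaluated at $h=\omega^{t_s}$, and let $\mu\in\mathcal B$. Stage 0 gives $\mathbb E_\mu Y_0\ge c$. Applying (5) to the continuations of $\mu$ gives $\mathbb E_\mu Y_s\ge\mathbb E_\mu Y_{s-1}-\epsilon2^{-s}$. Thus $\mathbb E_\mu Y_s\ge c-\epsilon$ for all $s$.

For $h\in\mathcal H_{t_s}$, each coordinate of $V_{f_{u(h)}}(h,\cdot)$ is at most the value of $F_s$ after $h$ and the corresponding messages. So the expectation of $F_s$ under $(\eta,\mu)$ is at least $\mathbb E_\mu Y_s$. Bounded convergence gives (c). □

When the informed forecaster passes with probability one, we can remove both the $\epsilon$ and the box.

**Proposition 2** *Consider a finite-message test. Suppose that the set of $\mu\in\mathcal D_K$ for which the informed forecaster passes with probability one is not category I in $\mathcal D_K$. Then there is a mixed strategy $\eta$ with $U(\eta,\mu)=1$ for most $\mu\in\mathcal D_K$.*

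*Proof* We may replace $f$ by the indicator of $\{f=1\}$. A *position* is a pair $x=(a,h)$ of finite sequences of messages and outcomes of equal length. Let $\mathcal S_x$ be the set of $\mu\in\mathcal D$ such that some pure strategy passes from $x$ with probability one when the future outcomes have distribution $\mu$.

The set $\mathcal S_x$ is analytic. Changing finitely many conditional probabilities within $(\alpha,\beta)$ does not change the null sets of $\mu$. By the zero-one law, either $\mathcal S_x$ is category I or it contains most distributions. In the second case call $x$ *alive*. By assumption, the initial position is alive. Call a message *admissible* at a position if both positions that can result from it are alive.

Let $x$ be alive. Most $\mu$ belong to $\mathcal S_x$ and also satisfy $\mu_g\notin\mathcal S_y$ for every history $g$ and every position $y$ that is not alive. Fix such a $\mu$, and a strategy that passes from $x$ with $\mu$-probability one. If this strategy reaches $y$ after the outcomes $g$, then $\mu_g\in\mathcal S_y$, because $\mu(g)>0$. So $y$ is alive, and the strategy sends only admissible messages. In particular, every alive position has an admissible message.

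Let $E_x$ be the Borel set of continuations of $x$ that pass the test and contain only admissible messages. We have shown that the informed forecaster achieves $E_x$ with probability one for most $\mu$. Apply Proposition 1 to the indicator of $E_x$, with $\mathcal B=\mathcal D$, $c=1$ and $\epsilon=1/4$. We obtain $\eta_x$, $G_x$ and $\hat f_x$. The set $Z_x=\{\hat f_x\ge1/2\}$ is closed, and it has $(\eta_x,\mu)$-probability at least $1/2$ for every $\mu\in\mathcal D$. Every element of $Z_x$ whose outcomes lie in $G_x$ belongs to $E_x$.

The strategy $\eta$ works in rounds. In a round that starts at an alive position $x$, it follows a fresh draw from $\eta_x$. The round ends after the first period in which one of the following happens:

- the prescribed message is inadmissible, in which case an admissible one is sent instead;
- the play since $x$ has no extension in $Z_x$.

The next round starts from the position reached, which is alive.

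Most $\mu$ satisfy $\mu_h(G_x)=1$ for every alive $x=(a,h)$. Fix such a $\mu$. Conditional on the past, a round that starts at $x$ lasts forever with probability at least $1/2$, since it does so on $Z_x\cap E_x$. Hence, almost surely, some round lasts forever. Its play lies in the closed set $Z_x$, and its outcomes almost surely lie in $G_x$. The forecaster therefore passes almost surely. □

We turn to prequential tests. As in Shmaya (2008), we round forecasts to finite grids with summable mesh. A fixed grid will not do here. The distributions that use only its points form a category I set, so the test may reject them all. The grid has to be chosen with the test in view.

**Proposition 3** *Let $T$ be a Borel prequential test.*

*(i) If $v(\mu)\ge c$ for most $\mu$ in a box $\mathcal B$, then for every $\epsilon>0$ there is a mixed strategy $\eta$ with $U(\eta,\mu)\ge c-\epsilon$ for most $\mu\in\mathcal B$.*

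*(ii) If $\{\mu\in\mathcal D_K\mid v(\mu)=1\}$ is not category I in $\mathcal D_K$, then there is a mixed strategy $\eta$ with $U(\eta,\mu)=1$ for most $\mu\in\mathcal D_K$.*

*When $K=[0,1]$, the conclusion of (ii), and that of (i) for $\mathcal B=\mathcal D$, also hold for $U(\eta,\omega)$ at most realizations $\omega$.*

*Proof* Let $\delta=\epsilon/2$ in (i). In (ii), let $\delta=1$ and $\mathcal B=\mathcal D$. For each $t$, remove finitely many points from $(\alpha,\beta)$ so as to leave open intervals $J_{t,a}$, indexed by $a$ in a finite set $A_t$, each of length at most $\delta2^{-t}$. Choose the points so that no $J_{t,a}$ contains an endpoint of an interval that defines $\mathcal B$.

Let $\mathcal X$ be the dense $G_\delta$ subset of $\mathcal B$ on which every $\mu(1|h)$ lies in one of the intervals $J_{|h|+1,a}$. Call the index of that interval $\sigma_\mu(h)$. A *grid* is a point of
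$$\Theta=\prod_{h\in\mathcal H}\ \prod_{a\in A_{|h|+1}}J_{|h|+1,a}.$$
A grid $\theta$ and a pure message strategy $\sigma$ define a distribution $\lambda^{\theta,\sigma}\in\mathcal D$ by $\lambda^{\theta,\sigma}(1|h)=\theta_{h,\sigma(h)}$. The rounding of $\mu\in\mathcal X$ is $\lambda^{\theta,\sigma_\mu}$, which again lies in $\mathcal X$.

Consider the map of $\Theta\times\mathcal X$ into itself that exchanges the numbers $\mu(1|h)$ and $\theta_{h,\sigma_\mu(h)}$ for every $h$. It is continuous and is its own inverse, so it is a homeomorphism. Its second component is $\lambda^{\theta,\sigma_\mu}$. For a Borel set $\mathcal C\subseteq\mathcal X$, it therefore carries $\Theta\times\mathcal C$ onto $\{(\theta,\mu)\mid\lambda^{\theta,\sigma_\mu}\in\mathcal C\}$. By the Kuratowski–Ulam theorem we can fix a grid $\theta$ such that

- in (i), $v(\lambda^{\theta,\sigma_\mu})\ge c$ for most $\mu\in\mathcal X$;
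- in (ii), $v(\lambda^{\theta,\sigma_\mu})=1$ on a set of $\mu\in\mathcal X$ that is not category I.

Define a finite-message test by letting $f(a,\omega)=1$ if $T$ passes the forecasts $(\theta_{\omega^{t-1},a_t})_{t\ge1}$ along $\omega$, and $f(a,\omega)=0$ otherwise. This is well defined because $T$ is prequential. It is Borel because these forecasts are produced by $\lambda^{\theta,\sigma}$ with $\sigma(h)=a_{|h|+1}$, a distribution that depends continuously on $a$. For every $\sigma$,
$$f(\sigma(\omega),\omega)=1\iff T(\lambda^{\theta,\sigma},\omega)=\text{PASS}.\tag{7}$$

Let $\lambda$ be the rounding of $\mu$. Coupling the two processes period by period gives $|\mu_h(E)-\lambda_h(E)|\le\delta2^{-|h|}$ for every history $h$ and Borel set $E$. Taking $h$ empty and using (7), we see that $\sigma_\mu$ passes $f$ with $\mu$-probability at least $v(\lambda)-\delta$.

Moreover, a $\lambda$-null set is conditionally null after every history, since $\lambda$ has full support. Its $\mu$-probability is then at most $\delta2^{-n}$ for every $n$, and so is zero. Thus $\sigma_\mu$ passes $f$ with $\mu$-probability one whenever $v(\lambda)=1$.

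Now apply Proposition 1 with tolerance $\delta$ in case (i), and Proposition 2 in case (ii). By (7), the image of the resulting mixed strategy under $\sigma\mapsto\lambda^{\theta,\sigma}$ is the required $\eta$.

For the last assertion, suppose that $U(\eta,\mu)\ge b$ for most $\mu\in\Delta(\Omega)$, and let $b'<b$. If the Borel set $\{\omega\mid U(\eta,\omega)<b'\}$ were not category I, it would contain most extensions of some history $h$. Most $\mu$ give probability zero to the remaining extensions, and so satisfy $U(\eta,\mu)\le b'+1-\mu(h)$. This bound is below $b$ on a nonempty open set of distributions, a contradiction. Let $b'$ increase to $b$ along a sequence. □

The local statements yield a conclusion that needs no assumption on how often the informed forecaster passes.

**Corollary 1** *For every Borel prequential test and every finite-message test, there are mixed strategies $\eta_1,\eta_2,\dots$ such that*
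$$\sup_nU(\eta_n,\mu)\ge v(\mu)\quad\text{for most }\mu\in\mathcal D_K.$$
*In particular, for $\eta=\sum_n2^{-n}\eta_n$, the distributions with $v(\mu)>0$ and $U(\eta,\mu)=0$ form a category I subset of $\mathcal D_K$.*

*Proof* Fix a countable base of boxes. For each rational $c$, the analytic set $\{v>c\}$ differs by a category I set from a union of boxes in the base, and $v>c$ on most of each of these boxes. For every such $c$, every such box and every rational $\epsilon>0$, take the strategy given by Proposition 1 or Proposition 3. Outside countably many category I sets, these strategies have the stated property. □

We close by determining when separation is possible. The two positive constructions adapt known tests. The first uses a gap in the forecasts, as in Olszewski and Sandroni (2009b) and Babaioff et al. (2010), and lets Nature randomize, as in Feinberg and Lambert (2015). The second is a version of the test of Olszewski and Sandroni (2009a). The converses are the new part.

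**Proposition 4** *(i) Let $K\subseteq[0,1]$ be closed and contain at least two points. Some Borel prequential test separates on $\mathcal D_K$ if and only if $K$ is not an interval.*

*(ii) Let $A_1,A_2,\dots$ be nonempty countable sets. Some message test with these message sets separates on $\Delta(\Omega)$ if and only if infinitely many of them are infinite.*

*Proof* (i) If $K$ is an interval, Proposition 3(ii) rules out separation. Otherwise there are $q<q'$ in $K$ with no point of $K$ between them. Let $r=(q+q')/2$. Put $z_t=1$ if $\lambda(1|\omega^{t-1})>r$ and $z_t=-1$ otherwise, and let
$$D_n=\frac1n\sum_{t\le n}z_t(\omega_t-r).$$
Pass the forecaster if $\lambda(\omega^t)>0$ for all $t$ and $\liminf_nD_n>0$. For an informed forecaster with $\mu\in\mathcal D_K$, every summand has conditional mean at least $(q'-q)/2$. She passes with probability one by the martingale strong law.

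Fix $\eta$. For $N\ge1$, let $\phi_N(\mu)$ be the $(\eta,\mu)$-probability that $D_n<1/N$ for some $n\ge N$. For each $\lambda$ this event is open in $\Omega$, so $\phi_N$ is lower semicontinuous by Fatou's lemma.

Take any $\mu\in\mathcal D_K$ and keep its marginal on $\mathcal H_k$. Draw its conditional probabilities after all histories of length at least $k$ independently and uniformly from $\{q,q'\}$. Under the average of the resulting distributions, the outcomes after period $k$ are i.i.d. with mean $r$. So $D_n\to0$ almost surely for every $\lambda$. By Fubini's theorem, some draw $\mu'$ has $\phi_N(\mu')=1$.

Since $k$ is arbitrary, $\{\phi_N=1\}$ is a dense $G_\delta$ in $\mathcal D_K$. On the intersection of these sets over $N$, we have $U(\eta,\mu)=0$.

(ii) Suppose that $A_t$ is finite for $t>n$, and that the informed forecaster passes with probability one for most $\mu$. There are countably many pure strategies for the first $n$ periods. One of them therefore begins a strategy that passes with probability one, for a set of $\mu$ that is not category I. Substituting it into the test gives a finite-message test, and Proposition 2 rules out separation.

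Conversely, suppose that $A_t=\mathbb N$ for all $t$ in an infinite set $I$. Say that a *hit* occurs at $t\in I$ if $\omega_t=\dots=\omega_{t+a_t}=0$. Let $\Omega_0$ be the countable set of realizations that are eventually zero. Pass the forecaster if $\omega\in\Omega_0$ or there are finitely many hits.

An informed forecaster can choose $a_t$ so large that the probability of a hit at $t$ together with $\omega\notin\Omega_0$ is at most $2^{-t}$. She passes with probability one by the Borel–Cantelli lemma.

For any $\eta$ and $N$, the $\eta$-probability of a hit after period $N$ is lower semicontinuous in $\omega$. It equals one on the dense set $\Omega_0$, and hence on most realizations. Intersecting over $N$ and removing $\Omega_0$, we find that $\eta$ fails almost surely on most realizations, and so under most distributions. □

## 4 Concluding remarks

Proposition 3 is consistent with the non-manipulability theorems of Stewart (2011) and Feinberg and Lambert (2015), and with their Bayesian versions. It locates the power of those tests. Against a well-chosen strategy, rejection is confined to a category I set of realizations, and a prior under which that strategy fails almost surely is concentrated on a category I set of distributions. Randomization is needed for this, since a deterministic forecaster already fails calibration on most realizations (Belot 2013).

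The exceptional sets in (2) cannot be dropped, even if the informed forecaster needs none. Let $K=[0,1]$ and $A_t=\{0,1\}$. Read the message 1 as the claim that there is no rain in any period. Pass the forecaster if she makes the claim at some time and it is true, or if she never makes it and it is false. By making the claim after a long enough initial dry spell, an informed forecaster gets arbitrarily close to one, so $v(\mu)=1$ for every $\mu$.

Now let an uninformed forecaster make the claim with probability $q$ when it never rains. She passes with probability $q$ on that realization, and with probability at most $1-q+o(1)$ when the first rain comes late. She cannot guarantee more than $1/2$. This game has no value, although (2) holds with both sides equal to one.

Feinberg and Lambert caution that a category I set need not be small in an intuitive sense. One might instead require the set $\mathcal E=\{v<1\}$ of a Borel prequential test $T$ to be shy in $\Delta(\Omega)$, the measure-theoretic notion of Anderson and Zame (2001). Then $T$ is manipulable outright. Shyness provides $\xi\in\Delta(\Delta(\Omega))$ such that, for every $\lambda$, we have $(\lambda+\rho)/2\notin\mathcal E$ for $\xi$-almost every $\rho$. Let $T'$ pass $\lambda$ at $\omega$ if all $\lambda(\omega^t)>0$ and $T$ passes $(\lambda+\rho)/2$ at $\omega$ for $\xi$-almost every $\rho$.

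The test $T'$ is Borel. It is prequential because the forecasts along $\omega$ determine the numbers $\lambda(\omega^t)$. Since $\lambda$ is absolutely continuous with respect to $(\lambda+\rho)/2$, Fubini's theorem shows that $T'$ passes every informed forecaster with probability one. By Shmaya's theorem $T'$ is manipulable. Averaging the manipulating draw $\lambda$ with an independent draw from $\xi$ then manipulates $T$.

Our results have two limits. The strategies depend on the test and are shown only to exist, with no claim that they can be computed. And the proofs use the freedom to change the distribution after a history without changing what came before. They say nothing about category relative to classes such as the i.i.d. or exchangeable distributions, for which Sandroni and Shmaya (2014) obtain positive results. Those classes are category I in $\Delta(\Omega)$, and some restriction of this size is unavoidable. By Corollary 1, a Borel prequential test that fails every uninformed strategy almost surely on most distributions can give the informed forecaster a positive chance of passing only on a category I set.

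[^1]: We follow Feinberg and Lambert (2015) in leaving the uninformed forecaster's strategies unrestricted. Any restriction that is a Borel condition on the forecasts along the realization can be written into the test. Our notion of separation is modeled on the strong non-manipulability of Sandroni and Shmaya (2014), who in addition confine her pure strategies to the class of distributions under study.
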